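# With known waveform distributions, likelihood ratio tails set the least worst-case bias of spike sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ventura showed that standard spike sorters bias tuning curves when waveform clusters overlap, and that soft assignments computed from the true tuning curves do not. We determine how small the bias can be made when the tuning curves are unknown, over all sorters: hard or soft, with or without covariates, sorting events singly or jointly. We assume n independent events at a covariate value, no restriction linking different covariate values, and any finite number of known, linearly independent waveform distributions. The target is the share of events from one cluster, which may range from 0 to a fixed u < 1. Let T(M) be the probability that a spike of this cluster has likelihood ratio above M against the other clusters. If T(M) = o(M⁻²), the least worst-case bias is asymptotic to βσ/√n, where σ² is a minimax variance and β is a universal constant between 0.135 and 0.2. If T is regularly varying with index −γ and 0 < γ < 2, the least bias has the smaller order n^{−1/γ+o(1)}, and is asymptotically equal to an explicit false alarm count. Randomized hard sorters attain both limits. For distinct Gaussian clusters the exponent is max(1/2, r − 1), where r is a ratio of variances. With two clusters and finite χ² divergence, soft sorting by maximum likelihood has asymptotically at least twice the least worst-case bias.

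clustering | tuning curves | minimax bias | mixture proportions | range-preserving estimation

The firing rate of a neuron is usually estimated by counting the events that a spike sorter has attributed to it. If the waveforms of several neurons overlap, some events are attributed wrongly, and the errors need not cancel. Ventura (1) showed that the usual hard assignments then give biased and inconsistent tuning curves. The argument was written out for two neurons, scalar waveforms and particular rules, and the case of a general sorter was left open. Ref. 1 also showed that posterior probabilities which incorporate tuning are unbiased. This led to sorters that fit waveforms and tuning together (2), and to a similar analysis of correlations (3).

The unbiased assignments of ref. 1 are computed from the true tuning curves. A sorter that must learn them from data faces an obstacle. It cannot give a neuron a negative number of spikes, so when the neuron is silent, every error has the same sign. How much bias does this force?

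Our first contribution is the asymptotically exact answer when the likelihood ratio between clusters has a light tail. Our second is the exact answer when it has a regularly varying heavy tail. In that case a different mechanism, based on single extreme waveforms, gives a smaller order of bias. The change occurs at the third moment of the likelihood ratio under the competing clusters, although the Fisher information is finite as soon as the second moment is.

## 1. Background and Results

### 1.1. Background

***The model.*** We use the model of ref. 1 and condition on the event times. Each event is produced by a combination x of active generators, from a finite set 𝒳 of size K ≥ 2. At covariate value c, combination x has probability π_x(c), and its waveform has density f_x on an arbitrary measurable space. Events are independent. We assume throughout that the f_x are linearly independent, which is the condition for the proportions to be identifiable.

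Fix c, write π = π(c), and let a_1, …, a_n be the waveforms recorded at c. They have density f_π = Σ_x π_x f_x. We write P_x, E_x for sampling from f_x, and P_π, E_π for sampling from f_π.

For a nonempty proper subset S of 𝒳, let π(S) = Σ_{x∈S} π_x. The firing rate of neuron i is the event rate times π(S), with S = {x : x_i = 1}. If generators do not fire together, this S has one element.

***Sorters.*** A sorter allocates to S a portion Y_t ∈ [0,1] of each event. It is hard if Y_t ∈ {0,1}. It may use the f_x, the covariates, the entire recording and randomization, but not the unknown π. Its estimate and its bias are

$$G=\frac1n\sum_{t=1}^n Y_t,\qquad b(\pi)=E_\pi G-\pi(S).$$

As in a peristimulus time histogram, no restriction links π(c) to the proportions at other covariate values. We hold those fixed, so that the other events are only a source of randomness. Averaging over this randomness turns G into a function of a_1, …, a_n with values in [0,1], the same bias, and no larger variance.

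Conversely, any estimate with values in [0,1] can be realized by a hard sorter. Multiply it by n, round at random without changing the mean, and allocate that many events to S. This preserves the bias and adds at most n⁻² to the variance.

***Signed weights.*** Let 𝒲_S be the set of bounded functions w with E_y w = 1{y ∈ S} for all y ∈ 𝒳. It is nonempty by linear independence. The mean w̄ = n⁻¹Σ w(a_t) is unbiased for π(S). Such corrections are classical (4, 5), and their variance and optimality have been studied since (6–8). They are not sorters, because w̄ can leave [0,1].

***Earlier work on range constraints.*** The conflict between unbiasedness and a restricted range was studied by Hoeffding (9), and for compact parameter sets by Somekh-Baruch, Leshem and Saligrama (10). Those results concern exact unbiasedness. Hartung (11) minimized bias among nonnegative quadratic estimators of variance components. Ferrie and Blume-Kohout (12) studied minimax risk near the boundary for a noisy coin. We know of no earlier determination of the least worst-case bias for mixture proportions.

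### 1.2. Results

We begin with an elementary statement. It supplies the proof for general sorters that was missing from ref. 1. Its qualitative content is close to refs. 9 and 10. Let ω be the maximum of ∫min(f_x, f_y) over x ∈ S and y ∉ S. If ω = 0, allocation to S can be made without error.

**Proposition 1.1.** *Suppose ω > 0.*

*(i) Every sorter, for every n, is biased at Lebesgue-almost every π.*

*(ii) A fixed rule Y_t = s(a_t, c) has max_π |b(π)| ≥ ω/2, and is inconsistent at almost every π.*

*(iii) On a closed ball of positive radius in the relative interior of the simplex, the least worst-case bias lies between e^{−Cn} and e^{−n/C} for some C and all large n.*

The substantial bias therefore arises near the boundary of the simplex, for example where the neuron is nearly silent. Fix one combination x, take S = {x}, fix u ∈ (0,1), and put

$$B_n=\inf_{\text{sorters}}\ \sup_{\pi:\ \pi_x\le u}|b(\pi)| .$$

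The infimum is the same over randomized hard sorters. Define the likelihood ratio and its tail by

$$L=\frac{f_x}{\sum_{y\ne x}f_y},\qquad T(M)=P_x(L>M).$$

Three further quantities describe B_n. The first is a minimax variance,

$$\sigma^2=\inf_{w\in\mathcal W_{\{x\}}}\ \max_{y\ne x}E_yw^2 .$$

The second is a universal constant. With φ the standard normal density,

$$\beta=\inf_{\nu}\ \sup_{\theta\ge0}\Big|\int\varphi(z-\theta)\,\nu(dz)-\theta\Big|, \tag{1}$$

where ν ranges over nonnegative Borel measures on ℝ. We show below that 0.135 ≤ β ≤ φ(0)/2 < 0.2. The third is the least false alarm rate at detection rate τ,

$$R(\tau)=\inf\Big\{\max_{y\ne x}E_y\psi:\ 0\le\psi\le1,\ E_x\psi=\tau\Big\}.$$

We call such a ψ a test.

**Theorem 1.2.**

*(a) In all cases, limsup √n B_n ≤ βσ. If T(M) = o(M⁻²), then σ > 0 and*

$$B_n\sim \beta\sigma/\sqrt n .$$

*(b) If T(M) = M^{−γ+o(1)} with 0 < γ < 2, then for every ε ∈ (0,1) and all large n,*

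$$nR\Big(\frac{1-\varepsilon}{n}\Big)\le B_n\le nR\Big(\frac{1+\varepsilon}{n}\Big),$$

*and B_n = n^{−1/γ+o(1)}. If moreover T is regularly varying, then*

$$B_n\sim nR(1/n).$$

*(c) If T(M) = M^{−2+o(1)}, then B_n = n^{−1/2+o(1)}.*

The quantity nR(1/n) has a direct meaning. Take the best test that flags, on average, one of n spikes from x. Then nR(1/n) is its expected number of false alarms among n events from the most troublesome other cluster.

The sorter that attains (b) occasionally makes very large errors. The next result shows that when E_xL is finite, this is the only way to beat the constant in (a). It also evaluates the soft sorter of refs. 1 and 2, in the case of known f_x and unrestricted π. That sorter uses posterior probabilities at the maximum likelihood estimate of π.

**Theorem 1.3.** *Suppose E_xL < ∞.*

*(i) Any sequence of sorters with sup_{π_x≤u} E_π(G − π_x)² = O(1/n) satisfies*

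$$\liminf_n\ \sqrt n\sup_{\pi_x\le u}|b(\pi)|\ \ge\ \beta\sigma>0 .$$

*For each constant larger than βσ, some such sequence of hard sorters has limsup at most that constant.*

*(ii) If K = 2, then σ⁻² = E_xL − 1. At π_x = 0, the maximum likelihood soft sorter has liminf √n b(π) ≥ φ(0)σ ≥ 2βσ.*

For the most common waveform model, the exponent can be read from the covariances.

**Corollary 1.4.** *Let the f_y be distinct Gaussian densities on ℝ^d with nonsingular covariances Σ_y, and let*

$$r=\max_{v\ne0}\ \min_{y\ne x}\frac{v^\top\Sigma_y^{-1}v}{v^\top\Sigma_x^{-1}v}.$$

*Then B_n = n^{−max(1/2, r−1)+o(1)}. If r < 3/2, then B_n ∼ βσ/√n.*

For two clusters with a common covariance and Mahalanobis distance D, this gives B_n ∼ β[n(e^{D²} − 1)]^{−1/2}. In the example of figure 1 of ref. 1, the covariances are diag(70², 40²) and diag(30², 40²). The least bias is n^{−40/9+o(1)} for the first neuron, but of order n^{−1/2} for the second.

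When generators can fire together, a neuron corresponds to several combinations.

**Corollary 1.5.** *Suppose that for some x ∈ S, P_x(f_x > MΣ_{y∉S} f_y) = o(M⁻²). Then the least worst-case bias for π(S), over π(S) ≤ u, has exact order n^{−1/2}.*

## 2. Discussion

Ref. 1 contrasts hard assignments, which are biased, with soft assignments that use tuning, which are not. That contrast depends on knowing the tuning. When it is unknown, the two kinds of assignment have the same least bias. What matters is that counts are nonnegative, and how strongly a single waveform can indicate its source.

Our upper bounds use known waveform distributions. The lower bounds remain valid when these must be estimated. A model for the tuning curve allows events to be pooled across covariate values. If the model contains all constant curves, the lower bounds still hold with n equal to the total number of events.

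The results have several limits. They treat one target at a time, conditionally on the event times. Theorems 1.2 and 1.3 are asymptotic, and for well-separated clusters the required n may be very large. We have not determined the constant at γ = 2 or in Corollary 1.5, and we only bracket β. Finally, the sorter that attains Theorem 1.2(b) marks a limit on bias and is not a practical recommendation.

## 3. Methods

Below, C is a constant that may change between occurrences. Z is a standard normal variable with distribution function Φ, and e_y is the vertex of the simplex at y. We use three standard facts.

First, let G_0 be w̄ clipped to [0,1], with w ∈ 𝒲_S. Chebyshev's and Hoeffding's inequalities give

$$|E_\pi G_0-\pi(S)|\le C\min\{n^{-1/2},\,e^{-n\Delta^2/C}\},\qquad \Delta=\min\{\pi(S),1-\pi(S)\}. \tag{2}$$

Second, the minimax theorem states that for finitely many real convex functions F_y on a convex set, inf max_y F_y = max_q inf Σ q_yF_y, where q ranges over probability vectors.

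Third, the definition of L gives

$$P_y(L>M)\le T(M)/M\qquad(y\ne x). \tag{3}$$

### Proof of Proposition 1.1

The bias is a polynomial in π of degree at most n. Choose x and y attaining ω. Since 0 ≤ G ≤ 1,

$$b(e_y)-b(e_x)=1-\int G\,(f_x^{\otimes n}-f_y^{\otimes n})\ge\int\min(f_x^{\otimes n},f_y^{\otimes n})\ge\omega^n .$$

The polynomial is therefore nonzero, which proves (i). For a fixed rule, b is the same as for n = 1, and G converges to π(S) + b(π). This proves (ii).

In (iii), the upper bound is Eq. 2. For the lower bound, let the ball have center π⁰ and radius ρ, and let |b| ≤ B on it. For a vertex e, the polynomial s ↦ b(π⁰ + s(e − π⁰)) is bounded by B on |s| ≤ ρ/√2. Chebyshev's bound for the growth of a polynomial outside an interval gives |b(e)| ≤ B(3/ρ)ⁿ. Hence B ≥ (ρω/3)ⁿ/2. Q.E.D.

### The constant β

**Lemma 3.1.** *We have 0.135 ≤ β ≤ φ(0)/2. For every b_0 > β there is a Lipschitz function g ≥ 0, equal to z_+ outside a compact set, with sup_{θ≥0} |Eg(θ + Z) − θ| ≤ b_0.*

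*Proof.* Write F(θ) = ∫φ(z − θ)ν(dz). By Hölder's inequality, e^{θ²/2}F(θ) is log-convex. If the supremum in Eq. 1 were at most 0.135, then

$$0.565\le F(0.7)\le e^{0.3675}\,(0.135)^{0.6}(1.885)^{0.4}<0.560,$$

which is false.

For the upper bound, take ν(dz) = z1{z > z_0}dz with z_0² = 2 log 2. With v = θ − z_0, the error F(θ) − θ equals φ(v) − θΦ(−v). It is φ(0)/2 at θ = 0, it tends to 0 at infinity, and its derivative is z_0φ(v) − Φ(−v).

The ratio Φ(−v)/φ(v) is decreasing. It exceeds 1.25 at v = 0 and is below 1.17 at v = 0.09, whereas z_0 = 1.177…. The error therefore decreases until some v_* ∈ (0, 0.09), and then increases. Its minimum is −φ(v_*)(z_0² − 1 + z_0v_*) > −φ(0)/2. Thus β ≤ φ(0)/2.

For the last claim, take ν with error below b_0. Removing its mass on (−∞, −A) changes F on [0,∞) by at most ∫_{z<−A} φ dν, which tends to 0 as A → ∞. Since also F(θ) ≤ θ + b_0 for θ ≥ 0, we may assume ν([j, j+1]) ≤ C(1 + |j|) for all integers j.

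For s ∈ (0,1), let g_0(z) be s⁻¹ times the convolution of ν with the N(0, 1 − s²) density, evaluated at sz. Then g_0 is smooth, 0 ≤ g_0 ≤ C(1 + |z|), and Eg_0(θ + Z) = F(sθ)/s. For s near 1, its worst-case error is still below b_0.

Choose a compactly supported Lipschitz function χ with values in [0,1], equal to 1 on [0,A], with |χ′(z)| ≤ ε/(1 + |z|). This is possible because 1/(1 + |z|) is not integrable on either half-line. Put g = χg_0 + (1 − χ)z_+ and k = g_0 − z_+. For z between θ and θ + Z we have 1 + |θ + Z| ≤ (1 + |z|)(1 + |Z|). Hence

$$|\chi(\theta+Z)-\chi(\theta)|\,|k(\theta+Z)|\le C\varepsilon|Z|(1+|Z|).$$

Uniformly in θ ≥ 0, it follows that

$$Eg(\theta+Z)-\theta=\chi(\theta)\{Eg_0(\theta+Z)-\theta\}+(1-\chi(\theta))\{E(\theta+Z)_+-\theta\}+O(\varepsilon).$$

The second term is uniformly small when A is large. Taking ε small completes the proof. Q.E.D.

### Proof of Theorem 1.2(a)

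***Upper bound.*** Fix s > σ and b_0 > β. Take g from Lemma 3.1, and w ∈ 𝒲_{{x}} with max_{y≠x} E_yw² ≤ s². Let v̂ = n⁻¹Σ w(a_t)². With Z independent of the data, define

$$U=\bar w+\sqrt{(s^2-\hat v)_+/n}\;Z,\qquad G'=\frac{s}{\sqrt n}\,g\Big(\frac{\sqrt n\,U}{s}\Big),\qquad G=\min(G',1).$$

The added noise brings the limiting variance up to s² whichever other clusters are active.

We have E_πU = π_x and |G′ − U_+| ≤ C/√n. Hence G has mean squared error O(1/n), uniformly in π. Since π_x ≤ u < 1, Hoeffding's inequality and the Gaussian tail bound show that E_π(G′ − G) is exponentially small, also uniformly.

Put θ_n = √n π_x/s, W_n = √n(U − π_x)/s and h(z) = g(z) − z. Then

$$\sqrt n\,(E_\pi G'-\pi_x)/s=E_\pi h(\theta_n+W_n), \tag{4}$$

and E_πW_n² ≤ C. Consider any sequence of admissible π. Pass to a subsequence on which π → π* and θ_n → θ ∈ [0,∞].

If θ = ∞, Eq. 4 tends to zero, because h is Lipschitz and vanishes for large arguments.

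If θ < ∞, then π*_x = 0. In this case v̂ converges in probability to v = E_{π*}w² ≤ s², and √n(w̄ − π_x) converges in law to N(0,v). Hence W_n converges in law to N(0,1). By uniform integrability, Eq. 4 tends to Eg(θ + Z) − θ, which is at most b_0 in absolute value.

Thus limsup √n sup|b| ≤ sb_0. Let s ↓ σ and b_0 ↓ β.

***Lower bound.*** We pass to a Gaussian limit experiment, as Hirano and Porter (13) did for impossibility results about unbiased estimation. The additional difficulty is that the rescaled estimate can be as large as √n. We may therefore discard only events of probability o(n^{−1/2}).

*Step 1: a least favorable line.* This step uses only E_xL < ∞, which follows from the tail assumption.

Let q be a probability vector with q_x = 0 and all other entries positive. The functions ℓ_y = f_y/f_q are bounded for y ≠ x, and ℓ_x ≤ CL. All of them lie in L²(f_q), and their Gram matrix J is nonsingular. Put

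$$v=J^{-1}e_x,\qquad V=v_x>0,\qquad w_q=\sum_y v_y\ell_y .$$

Then E_yw_q = 1{y = x}. Consequently Σ_y v_y = E_qw_q = 0 and E_qw_q² = V.

Truncate w_q, and correct its K means using fixed elements of the sets 𝒲_{{y}}. This gives elements of 𝒲_{{x}} converging to w_q in L²(f_q). Hence V ≥ inf_w E_qw², where w ranges over 𝒲_{{x}}.

By the minimax theorem, some probability vector q* on 𝒳∖{x} has inf_w E_{q*}w² = σ². Let q be (1 − ε)q* plus ε times the uniform vector on 𝒳∖{x}. Then V ≥ (1 − ε)σ². Also σ > 0, since 1 = (E_q[ℓ_xw])² ≤ E_qℓ_x² · E_qw² for every w ∈ 𝒲_{{x}}.

Put ξ = w_q/√V, so that E_qξ = 0, E_qξ² = 1 and |ξ| ≤ C(1 + L). For fixed θ ≥ 0 and large n, the vector π = q + θv/√(nV) is admissible. It has

$$\pi_x=\theta\sqrt{V/n},\qquad f_\pi=f_q\,(1+\theta\xi/\sqrt n).$$

Write P_θ and E_θ for this sampling law, and ξ_t = ξ(a_t).

Suppose that along a subsequence some sorters have worst-case bias at most b_0√(V/n). Then H_n = √(n/V) G satisfies |E_θH_n − θ| ≤ b_0 for every fixed θ ≥ 0 and large n. It suffices to prove b_0 ≥ β.

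*Step 2: exceptional samples.* Let

$$D_n(\eta)=\Big\{\max_t|\xi_t|\le\eta\sqrt n,\ \ \Big|\frac1n\sum_t\xi_t^2-1\Big|\le\eta\Big\}.$$

Fix η > 0. The estimates that follow are uniform for θ in bounded sets.

The tail assumption and Eq. 3 give P_x(|ξ| > M) = o(M⁻²), and P_y(|ξ| > M) = o(M⁻³) for y ≠ x. Since π_x = O(n^{−1/2}), a union bound gives

$$P_\theta(\max_t|\xi_t|>\eta\sqrt n)=o(n^{-1/2}).$$

Let ζ = ξ²1{|ξ| ≤ η√n}. By dominated convergence, E_θζ → 1. Moreover,

$$E_\theta\zeta^2\le(1+\theta\eta)\int_0^{\eta\sqrt n}4z^3P_q(|\xi|>z)\,dz=o(\sqrt n).$$

Chebyshev's inequality for the mean of the ζ(a_t) now gives P_θ(D_n(η)^c) = o(n^{−1/2}).

By a diagonal argument there are η_n → 0 such that D_n = D_n(η_n) has the same property for every θ. As H_n ≤ √(n/V), we obtain

$$E_\theta[H_n;D_n^c]\to0. \tag{5}$$

*Step 3: the limit.* Put Δ_n = n^{−1/2}Σξ_t. Uniformly on D_n, a Taylor expansion gives

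$$\log\frac{dP_\theta}{dP_0}=\theta\Delta_n-\theta^2/2+o(1). \tag{6}$$

Define measures μ_n(A) = E_0[H_n; D_n, Δ_n ∈ A]. By Eqs. 5 and 6,

$$\limsup_n\Big|e^{-\theta^2/2}\int e^{\theta z}\mu_n(dz)-\theta\Big|\le b_0\qquad(\theta\ge0).$$

The μ_n have bounded mass, so a subsequence converges vaguely to a finite measure μ. For θ > 0 the integrals converge as well. Indeed, the left tail is controlled by the total mass, and the right tail by the bound at θ + 1.

So μ satisfies the same inequality for θ > 0, and by dominated convergence for θ = 0. Taking ν(dz) = μ(dz)/φ(z) in Eq. 1 gives b_0 ≥ β. Thus liminf √n B_n ≥ β√V ≥ βσ√(1 − ε). Let ε ↓ 0. Q.E.D.

### Proof of Theorem 1.2(b) and (c)

***Properties of R.*** The function R is convex with R(0) = 0, so R(τ)/τ is nondecreasing. If T(M_1) ≥ τ and T(M_2) ≤ τ/2, then

$$\frac{\tau}{2(K-1)M_2}\le R(\tau)\le\frac{\tau}{M_1}. \tag{7}$$

For the upper bound, use a multiple of 1{L > M_1} and Eq. 3. For the lower bound, a test with E_xψ = τ has E_x[ψ; L ≤ M_2] ≥ τ/2, and so Σ_{y≠x} E_yψ ≥ τ/(2M_2).

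When T(M) = M^{−γ+o(1)} with γ > 0, Eq. 7 gives

$$R(\tau)=\tau^{1+1/\gamma+o(1)}\qquad(\tau\to0). \tag{8}$$

In particular, R is strictly increasing.

If T is regularly varying, the thresholds M_1 for 2τ and M_2 for τ can be chosen with bounded ratio. Then R(2τ) ≤ CR(τ) for small τ, and convexity gives R((1 + ε)τ) ≤ (1 + Cε)R(τ). The last two assertions of (b) therefore follow from its two-sided bound.

***Upper bound.*** Set aside ⌈εn/3⌉ events as a pilot sample, and let m be the number remaining. For large n, 1/m ≤ (1 + ε)/n. Fix an integer k > 4/γ.

For a test, call max_{y≠x} E_yψ its false alarm rate. Choose ψ_1 with E_xψ_1 = 1/m and false alarm rate α_1 = (1 + o(1))R(1/m). Choose ψ with E_xψ = k/m and false alarm rate at most 2R(k/m).

Since E_x[(1 − ψ_1)ψ] ≥ (k − 1)/m, we can scale (1 − ψ_1)ψ down to a test ψ_2 with E_xψ_2 = (k − 1)/m. Then ψ_1 + ψ_2 ≤ 1, and ψ_2 has false alarm rate α_2 ≤ 2R(k/m). By Eq. 8, ρ = m(α_1 + α_2) equals n^{−1/γ+o(1)}.

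Independently mark each of the m events as *strong* with probability ψ_1(a_t), as *weak* with probability ψ_2(a_t), and otherwise leave it unmarked. Let N be the number of marks. Define

$$G_1=\begin{cases}1&\text{if some mark is strong},\\ h(N)&\text{otherwise},\end{cases}\qquad h(j)=1-\frac{(1-j/k)_+}{(1-1/k)^{j}} .$$

Bernoulli's inequality gives 0 ≤ h ≤ 1. Also h(0) = h(1) = 0.

Let G° and N° be the same quantities computed only from events that truly come from x. Then N° is binomial with parameters m and kπ_x/m. Given N° = j, these marks are independently strong with probability 1/k. Hence

$$E[G^\circ\mid N^\circ=j]=1-(1-1/k)^j(1-h(j))=\min(j/k,1).$$

Because (j − k)_+ is at most the binomial coefficient $\binom{j}{k+1}$, it follows that |E_πG° − π_x| ≤ (kπ_x)^{k+1}.

Call a mark false if its event does not come from x. Since h(0) = h(1), the estimates G_1 and G° can differ in only two cases. Either there is a false strong mark, or there are at least two marks of which one is false. Union bounds give

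$$|E_\pi G_1-\pi_x|\le m\alpha_1+\rho(k\pi_x+\rho)+(k\pi_x)^{k+1}.$$

For π_x ≤ 2n^{−1/4}, the right side is at most (1 + o(1)) mR(1/m), by Eq. 8 and the choice of k.

Compute w̄ on the pilot sample, for a fixed w ∈ 𝒲_{{x}}. If w̄ ≤ n^{−1/4}, report G_1. Otherwise report the clipped estimate G_0 computed from the other m events. The pilot is independent of both estimates, so the bias is a weighted average of their biases.

If π_x > 2n^{−1/4}, then G_1 is selected with probability at most e^{−√n/C}. If π_x < n^{−1/4}/2, the same bound holds for G_0. If n^{−1/4}/2 ≤ π_x ≤ u, then G_0 has bias at most Ce^{−√n/C} by Eq. 2. Therefore

$$B_n\le(1+o(1))\,mR(1/m)\le\frac{1+o(1)}{1+\varepsilon}\;nR\Big(\frac{1+\varepsilon}{n}\Big).$$

This proves the upper bound in (b). The upper bound in (c) follows from (a).

***Lower bound.*** We show that a sorter with small bias contains a good test of a single event.

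**Lemma 3.2.** *Let T(M) = M^{−γ+o(1)} with 0 < γ ≤ 2. Let δ = δ_n = n^{−α+o(1)}, where α > 1/2 and 1/γ ≤ α < 3/(2γ). Fix η ∈ (0, 1/3). For all large n, if some sorter has worst-case bias at most δ, then δ > nR((1 − 3η)/n).*

*Proof.* Put τ = (1 − 2η)/n. By the minimax theorem, some q* on 𝒳∖{x} has E_{q*}ψ ≥ R(τ) for every test with E_xψ = τ. By scaling, this also holds when E_xψ ≥ τ. Let q be (1 − η)q* plus η times the uniform vector on 𝒳∖{x}. Then

$$E_x\psi\ge\tau\ \Longrightarrow\ E_q\psi\ge(1-\eta)R(\tau). \tag{9}$$

Also ℓ = f_x/f_q ≤ CL, with C independent of n.

Put p = 3δ/η, and write E_p for sampling from (1 − p)f_q + pf_x. Choose κ > 0 with 2κ(1 + γ) < 1/(2γ), and let M = n^{1/γ−κ}. Call an event *extreme* if L > M. By Eq. 3, the probability under p of two or more extreme events is at most

$$\{nT(M)(p+1/M)\}^2\le n^{-2/\gamma+2\kappa(1+\gamma)+o(1)}=o(\delta). \tag{10}$$

Next we show that the other events carry almost no information about p. Let X = p(ℓ − 1)1{L ≤ M}. By Eq. 3, E_qX = p{P_q(L > M) − T(M)} ≤ 0. Moreover |X| ≤ n^{−κ+o(1)}, and

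$$nE_qX^2\le np^2\Big(1+C\int_0^MT(z)\,dz\Big)\le n^{1-2\alpha+(1-\gamma)_+/\gamma+o(1)} .$$

The constant part of the last exponent is 1 − 2α < 0 if γ ≥ 1, and is at most −1/γ if γ < 1.

Put λ = (log n)². For large n, λ|X| ≤ 1 and nλ²E_qX² ≤ 1. Since e^z ≤ 1 + z + z² for |z| ≤ 1, we have E_q(1 + X)^λ ≤ E_qe^{λX} ≤ 1 + 1/n. The product Λ of 1 + X(a_t) over at most n events therefore has E_qΛ^λ ≤ e. Hence

$$E_q[\Lambda;\Lambda>1+\eta]\le\varepsilon_n:=e(1+\eta)^{1-\lambda},$$

and ε_n is smaller than every power of 1/n.

When none of these events is extreme, Λ is their likelihood ratio. So if F is a function of at most n events, takes values in [0,1], and vanishes when any of them is extreme, then

$$E_pF\le(1+\eta)E_qF+\varepsilon_n . \tag{11}$$

We may take G to be a symmetric function of the waveforms. Define the test

$$\psi(a)=1\{L(a)>M\}\;E_q\big[G(a,a_2,\dots,a_n);\ \text{none of }a_2,\dots,a_n\text{ is extreme}\big].$$

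Then

$$nE_q\psi=E_q[G;\text{exactly one extreme event}]\le E_qG\le\delta. \tag{12}$$

Split E_pG according to whether there are zero, one, or more extreme events. In the first case apply Eq. 11. In the second apply it to the n − 1 other events, and bound the density of the extreme event by f_q + pf_x. In the third use Eq. 10. This gives

$$p-\delta\le E_pG\le(1+\eta)\{E_qG+np\,E_x\psi\}+o(\delta).$$

Since E_qG ≤ δ and 3δ = ηp, for large n we obtain nE_xψ ≥ (1 − η)/(1 + η) ≥ 1 − 2η. Eqs. 9 and 12 now yield

$$\delta\ge(1-\eta)nR(\tau)\ge nR((1-\eta)\tau)>nR((1-3\eta)/n).$$

Q.E.D.

For (b), take η = ε/3 and δ = nR((1 − ε)/n). By Eq. 8 the lemma applies with α = 1/γ. Its conclusion would be δ > δ, so no sorter has worst-case bias at most δ.

For (c), take δ = n^{−α} with 1/2 < α < 3/4. By Eq. 8, the conclusion of the lemma again fails for large n. Hence B_n ≥ n^{−α} for each such α and all large n. Q.E.D.

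### Proof of Theorem 1.3

(i) The sorters in the upper bound of Theorem 1.2(a) have mean squared error O(1/n), which proves the attainment claim. For the lower bound, Steps 1 and 3 of that proof apply unchanged, so only Eq. 5 needs a new argument.

Because E_qξ² = 1, we can choose η_n → 0 with P_0(D_n) → 1. Eq. 6, the central limit theorem and Fatou's lemma give

$$\liminf_n P_\theta(D_n)\ge Ee^{\theta Z-\theta^2/2}=1.$$

The assumption on the mean squared error bounds E_θH_n². Eq. 5 then follows from the Cauchy–Schwarz inequality.

(ii) Let y be the other cluster, and put 𝒥 = E_y(L − 1)² = E_xL − 1. Step 1 gives σ² ≤ V = 1/𝒥. The reverse inequality follows from E_y[(L − 1)w] = 1 and the Cauchy–Schwarz inequality.

The maximum likelihood estimate p̂ maximizes the concave function Σ log(1 + p(L(a_t) − 1)) on [0,1]. By the likelihood equation, the mean of the soft assignments equals p̂; this is also true if p̂ is 0 or 1.

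We now use the classical boundary argument of Chernoff (14). At π_x = 0 we have max_t |L(a_t) − 1| = o_P(√n). For z > 0, the derivative of the log likelihood at z/√n, divided by √n, is therefore

$$n^{-1/2}\sum_t(L(a_t)-1)-z\mathcal J+o_P(1).$$

When this is positive, p̂ > z/√n. Hence liminf P(√n p̂ > z) ≥ Φ(−z/σ). Integrating over z > 0 and using Fatou's lemma gives liminf √n Ep̂ ≥ φ(0)σ. Lemma 3.1 gives φ(0) ≥ 2β. Q.E.D.

### Proofs of Corollaries 1.4 and 1.5

Distinct Gaussian densities are linearly independent (15). Write a waveform from x as its mean plus Σ_x^{1/2}z, with z standard normal in ℝ^d. Then

$$\log L=\tfrac12Q(z)+O(1+|z|),\qquad Q(z)=\min_{y\ne x}z^\top\Sigma_x^{1/2}\Sigma_y^{-1}\Sigma_x^{1/2}z-|z|^2 .$$

The maximum of Q on the unit sphere is r − 1. If r ≤ 1, then log L ≤ C(1 + |z|), and T decays faster than every power.

If r > 1, the bound Q(z) ≤ (r − 1)|z|² gives T(M) ≤ M^{−1/(r−1)+o(1)}. For the reverse inequality, consider the unit ball centered at distance ρ along a maximizing direction. It has probability exp(−ρ²/2 − O(ρ)), and on it log L ≥ (r − 1)ρ²/2 − O(ρ). Thus γ = 1/(r − 1). Corollary 1.4 follows from parts (a), (c) and (b) of Theorem 1.2, for r < 3/2, r = 3/2 and r > 3/2 respectively.

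For Corollary 1.5, the upper bound is Eq. 2. For the lower bound, restrict π to be supported on x and the complement of S. Then π(S) = π_x, and Theorem 1.2(a) applies to this smaller model. Q.E.D.
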